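# Semi-supervised Extrapolation on Unknown Manifolds: The Minimax Cost of Unseen Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression in the diffusion space of an unknown $d$-dimensional manifold of class $C^k$. The $m$ labels are confined to a small patch, and the rest of the manifold is seen only through unlabeled points. Suppose that the inputs have fill distance $h$ on the manifold and $h_0\le m^{-1/d}$ on the patch, and put $\sigma=m^{-1/2}+h_0^k$. We prove that the fixed-design minimax risk in the supremum norm is
$$\sigma\exp\big(\Theta(\sqrt{\log(1/\sigma)})\big)+\Theta(h^k).$$
Thus geometric uncertainty on the patch is amplified like label noise, while geometric uncertainty elsewhere is not amplified at all. The rate is attained by a convex program on any admissible manifold through the inputs. Its analysis rests on a unique continuation inequality that is Lipschitz in the error of the Laplacian away from the patch. We also show that unlabeled points far from both the labels and the test point change the polynomial rate of prediction.

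## 1 Introduction

Many high-dimensional data sets are well described by a manifold $\mathcal M\subset\mathbb R^D$ of small dimension $d$. The manifold is rarely known, but unlabeled points are cheap, and semi-supervised methods use them to learn its geometry. The hope is that this geometry will carry the information in the labels to places that have none. We determine how finely the manifold must be sampled for this to work in the heat kernel model.

We observe inputs $x_1,\dots,x_N\in\mathcal M$, where $N=m+n$, and labels
$$y_i=f^*(x_i)+\varepsilon_i,\qquad 1\le i\le m. \tag{1.1}$$
The target $f^*$ belongs to the diffusion space $\mathcal H_t$, whose reproducing kernel is the heat kernel of $\mathcal M$. The goal is to predict $f^*$ at every input.

On a known manifold, heat kernel methods have a nearly parametric rate [21, 30]. Xia, Jiang and Shi [29] treat an unknown manifold by estimating the kernel with a graph Laplacian, as in [11]. For uniformly distributed inputs, their pointwise bound consists of a term $m^{-1/2+o(1)}$ and a geometric term larger than $mN^{-1/(2d+8)}$. They suggest that unlabeled points improve on what labels alone can achieve, but give no lower bound. Later work studies estimation of the operator itself [7, 8, 12] and regression with diffusion-map kernels [15]. Other function classes are treated in [22, 25].

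In these regression results the labels cover the manifold. Local methods then adapt to its dimension without unlabeled points [4], and the classical separation of [24] uses manifolds whose complexity grows with $m$; see [14] for a discussion.

We allow the labels to occupy only a patch. Covariate shift bounds based on density ratios [20] then do not apply, and Laplace learning converges to a harmonic extension instead of $f^*$ [6]. If the manifold is known, the spectral inequality of control theory [5, 9, 17, 18] continues a function of frequency at most $\Lambda$ from the patch at cost $e^{C\Lambda}$. At accuracy $\sigma$, only frequencies $\Lambda\lesssim\sqrt{\log(1/\sigma)}$ matter in $\mathcal H_t$. Errors are therefore multiplied by a subpolynomial factor, much as in the extrapolation of entire functions [3]. We claim no novelty for this mechanism. Our question is what happens when the operator that drives the continuation is known only through a point cloud.

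Let $h$ and $h_0$ be the fill distances of the inputs on the manifold and on the patch. For manifolds with $k\ge2$ bounded derivatives and $h_0\le m^{-1/d}$, Theorems 2 and 3 show that the minimax risk is
$$\sigma\,e^{\Theta(\sqrt{\log(1/\sigma)})}+\Theta(h^k),\qquad \sigma=m^{-1/2}+h_0^k. \tag{1.2}$$
The constants do not depend on $D$. Unlabeled data are indispensable here: at fixed $h$, no number of labels gives consistency. Combining the spectral inequality with a perturbation bound would amplify the term $h^k$ as well. Formula (1.2) shows that amplification is unavoidable for the geometry of the patch and avoidable everywhere else.

Theorem 4 shows that the benefit of unlabeled data is global. Even if the manifold is known exactly outside one remote band, a coarse sample of that band makes prediction polynomially slower.

The estimator uses a relaxed diffusion space. We describe $\mathcal H_t$ by the iterates $f_j=\Delta^jf$, and allow each equation $\Delta f_j=f_{j+1}$ to fail by the local geometric uncertainty. Iterated Laplacian penalties appear in [31], and weakly imposed model equations are standard in data assimilation [26]. The new analytic result is a continuation inequality for this space, Theorem 1.

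Section 2 introduces the notation and background. Section 3 presents the algorithm and the main theorems. Sections 4 and 5 prove the upper and lower bounds. Two auxiliary lemmas are proved in the Appendix.

## 2 Notations and Theoretical Backgrounds

### 2.1 Manifold and Diffusion Space

Fix integers $d,k\ge2$ and $D>d$, and positive numbers $\tau,L,V,t$. Let $\mathfrak M$ be the class of closed, connected, smooth $d$-dimensional submanifolds of $\mathbb R^D$ with reach at least $\tau$, volume at most $V$, and the following property. For each $x\in\mathcal M$ there is a map $\Phi_x$ from $\{v\in T_x\mathcal M:|v|<\tau/4\}$ to the normal space, with $\|D^i\Phi_x\|\le L$ for $2\le i\le k$. Its graph $\{x+v+\Phi_x(v)\}$ lies in $\mathcal M$ and contains every point of $\mathcal M$ at Euclidean distance less than $\tau/4$ from $x$. Such classes are standard [2]. Only $k$ derivatives are controlled.

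Fix $0<r\le\min\{1,\tau,1/L\}/100$ and $0<a\le1$. Unless stated otherwise, positive constants $c,C,\theta,m_*,h_*$ depend only on $d,k,\tau,L,V,t,r,a$ and may change from line to line. Distances on $\mathcal M$ and open balls $B(x,\rho)$ are geodesic. On $\{|v|\le10r\}$ the graph charts are $1.01$-bi-Lipschitz and have uniformly Lipschitz metric coefficients. Hence $\operatorname{vol}B(x,\rho)\asymp\rho^d$ for $\rho\le10r$, and $\operatorname{diam}\mathcal M\le C$.

Let $\Delta=-\operatorname{div}\nabla$. Let $P_\Lambda$ project onto its eigenvalues at most $\Lambda^2$, and put $P_\Lambda^\perp=I-P_\Lambda$. The diffusion space is
$$\mathcal H_t=e^{-t\Delta/2}L^2(\mathcal M),\qquad \|f\|_{\mathcal H_t}=\|e^{t\Delta/2}f\|_2 .$$
We write $\|R\|_{-1}=\|(1+\Delta)^{-1/2}R\|_2$, so that $\|G+\operatorname{div}F\|_{-1}\le\|G\|_2+\|F\|_2$. We also write $\ell(\eta)=\sqrt{\log(1/\eta)}$.

There are an integer $q$ and $\alpha\in(0,1)$ such that, uniformly over $\mathfrak M$,
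$$\|u\|_\infty+\|\nabla u\|_\infty\le C\|(1+\Delta)^qu\|_2, \tag{2.1}$$
$$\|(1+\Delta)^{-1}(G+\operatorname{div}F)\|_{C^\alpha}\le C(\|G\|_\infty+\|F\|_\infty). \tag{2.2}$$
The first bound follows by iterating the interior $W^{2,p}$ estimate [13, Theorem 9.11] and Sobolev embedding in the charts. The second follows from the energy estimate and the De Giorgi–Nash estimate [13, Theorem 8.24].

### 2.2 Relaxed Diffusion Space

Put $b_j=(4/t)^jj!$, and note that $b_{i+j}\le2^{i+j}b_ib_j$. A *tolerance* is a bounded measurable function $\omega\ge0$ on $\mathcal M$. A *chain of size $\lambda$* is a sequence $f_0,f_1,\ldots\in H^1(\mathcal M)$ for which there are functions $G_j$ and vector fields $F_j$ with
$$\begin{gathered}\Delta f_j=f_{j+1}+R_j,\qquad R_j=G_j+\operatorname{div}F_j,\\ \|f_j\|_2\le\lambda b_j,\qquad |G_j|+|F_j|\le\lambda b_j\,\omega\quad\text{a.e.}\end{gathered} \tag{2.3}$$
Let $\|f\|_\omega$ be the infimum of the sizes of chains with $f_0=f$. This is a norm on the space $\mathcal R_\omega$ where it is finite. For $\omega=0$, the spectral theorem gives $\mathcal H_t\subset\mathcal R_0\subset\mathcal H_{t/4}$.

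**Lemma 1.** *A chain of size $\lambda$ satisfies $\|f_0\|_{C^\alpha}\le C\max_{j\le q}\|f_j\|_2+C\lambda\|\omega\|_\infty$.*

*Proof.* Let $u_i=\sum_j\binom ijf_j$. Then $(1+\Delta)u_i=u_{i+1}+\sum_j\binom ijR_j$, so
$$f_0=(1+\Delta)^{-q}u_q+\sum_{i<q}(1+\Delta)^{-i-1}\sum_{j\le i}\binom ijR_j .$$
Apply (2.1) to the first term and (2.2), repeatedly, to the others. ∎

### 2.3 Propagation of Smallness

We use the following case of a theorem of Logunov and Malinnikova [19, Theorem 5.1]. Let $\operatorname{div}(\mathcal A\nabla U)=0$ in a bounded domain $\Omega\subset\mathbb R^{d+1}$, with $\mathcal A$ symmetric, uniformly elliptic and Lipschitz. Let $E,\mathcal K\subset\Omega$ have distance more than $\rho$ from $\partial\Omega$, and let the $d$-dimensional Hausdorff content of $E$ exceed $v_0>0$. Then
$$\sup_{\mathcal K}|\nabla U|\le C\big(\sup_E|\nabla U|\big)^\theta\big(\sup_\Omega|\nabla U|\big)^{1-\theta}. \tag{2.4}$$
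Here $C$ and $\theta\in(0,1)$ depend only on $\Omega,\rho,v_0$ and the ellipticity and Lipschitz constants.

The next lemma follows the argument of [5, 17]. Appendix A checks that its constants are uniform over $\mathfrak M$.

**Lemma 2.** *Let $\mathcal M\in\mathfrak M$ and $z\in\mathcal M$.*

*(a) Let $E\subset B(z,2r)$ have volume at least $v_0>0$. Suppose $U$ is odd in $s$ and solves $(\partial_s^2-\Delta)U=0$ in $\Omega=B(z,4r)\times(-1,1)$. Then, with $C$ and $\theta\in(0,1)$ depending also on $v_0$,*
$$\sup_{B(z,2r)\times[-1/2,1/2]}|\partial_sU|\le C\|\partial_sU(\cdot,0)\|_{L^2(E)}^\theta\|U\|_{L^2(\Omega)}^{1-\theta}.$$

*(b) There is $K>0$, independent of $t$, such that for all $u\in L^2(\mathcal M)$ and $\Lambda\ge1$,*
$$\|u\|_2\le e^{K\Lambda}\big(\|u\|_{L^2(B(z,2r))}+2\|P_\Lambda^\perp u\|_2\big).$$

### 2.4 Manifold Estimation

Let $X$ be the set of inputs. For $S\subset\mathcal M$, put $\operatorname{fill}(S)=\sup_{x\in S}\operatorname{dist}(x,X)$. The next lemma is a local version of estimates known in metric learning and for surface finite elements [1, 10]. It is proved in Appendix B.

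**Lemma 3.** *Let $\mathcal M,\widehat{\mathcal M}\in\mathfrak M$ both contain $X$, and let $\operatorname{fill}(\mathcal M)\le h_*$. Then the nearest-point projection $\pi:\mathcal M\to\widehat{\mathcal M}$ is a $1.1$-bi-Lipschitz diffeomorphism that fixes $X$. For each unit vector $v\in T_x\mathcal M$,*
$$\big||d\pi_xv|-1\big|\le C\operatorname{fill}(B(x,r/2))^k. \tag{2.5}$$

## 3 Main Results

### 3.1 Relaxed Diffusion Algorithm

A hat marks an object computed on the fitted manifold $\widehat{\mathcal M}$. Let $\mathcal Q$ consist of the index sets $\{i\le m:x_i\in\widehat B(x_j,\rho)\}$ with $j\le m$ and $\rho>0$. There are at most $m^2$ of them. Following Nemirovski [23], we measure residuals by
$$\|v\|_*=\max_{Q\in\mathcal Q}|Q|^{-1/2}\Big|\sum_{i\in Q}v_i\Big|.$$
Inside $\|\cdot\|_*$, a function stands for its values at the labeled inputs.

> **Algorithm 1** (Relaxed diffusion algorithm)
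>
> **Input:** the inputs $X$, the labels $y$, the class $\mathfrak M$, and $t,r$.
>
> **Step 1.** Using only $X$, choose any $\widehat{\mathcal M}\in\mathfrak M$ that contains $X$.
>
> **Step 2.** On $\widehat{\mathcal M}$, set $\omega(x)=\widehat{\operatorname{fill}}(\widehat B(x,r))^k$.
>
> **Step 3.** Choose $\hat f\in\mathcal R_\omega(\widehat{\mathcal M})$, measurably in $y$, that minimizes within a factor of two the convex functional
> $$\|y-f\|_*+\sqrt{\log m}\,\|f\|_\omega .$$
>
> **Output:** the prediction $\hat f(\pi(x))$ at $x$. At an input, this is $\hat f(x_j)$.

The algorithm is not told where the patch is, and it needs no eigengap. Its accuracy comes from the following inequality.

**Theorem 1.** *Let $\mathcal M\in\mathfrak M$, $0<\eta\le1/e$ and $0\le\eta_0\le\eta$. Suppose that $\omega\le\eta$ on $\mathcal M$ and $\omega\le\eta_0$ on $B(z,4r)$. Let $E\subset B(z,2r)$ have volume at least $v_0>0$. Then every $f\in\mathcal R_\omega$ satisfies*
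$$\|f\|_{C^\alpha}\le C\eta\|f\|_\omega+e^{C\ell(\eta)}\big(\|f\|_{L^2(E)}+\eta_0\|f\|_\omega\big), \tag{3.1}$$
*where $C$ depends also on $v_0$.*

When $\eta_0=0$ and $f$ vanishes on $B(z,2r)$, a bound of order $\eta$ can also be derived from the observability of the heat equation [18]. Theorem 1 keeps this Lipschitz dependence while charging only a subpolynomial factor for errors on the patch.

### 3.2 Convergence Results

The inputs are deterministic and may be repeated. Expectations are taken over the noise.

**Assumption 1.** $\mathcal M\in\mathfrak M$ and $\|f^*\|_{\mathcal H_t(\mathcal M)}\le1$.

This is weaker than the source condition of [29], which places $f^*$ in $\mathcal H_{\beta t}$ for some $\beta>3$.

**Assumption 2.** The $\varepsilon_i$ are independent, and $\mathbb Ee^{u\varepsilon_i}\le e^{u^2/2}$ for all real $u$.

**Assumption 3.** For some $0<h_0\le h$ and some input $z$,
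$$\operatorname{fill}(\mathcal M)\le h,\qquad\operatorname{fill}(B(z,6r))\le h_0 .$$
The ball $B(z,r)$ contains at least $am$ labeled inputs that are pairwise at least $am^{-1/d}$ apart.

The last condition only prevents the labels from clustering. They need not fill any ball.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $m\ge m_*$ and $h\le h_*$. Put $\sigma=m^{-1/2}+h_0^k$. Then Algorithm 1 satisfies*
$$\mathbb E\sup_{x\in\mathcal M}|\hat f(\pi(x))-f^*(x)|\le\sigma e^{C\ell(\sigma)}+Ch^k .$$

For the lower bounds, we call the model *nondegenerate* if the noise is standard Gaussian, $D\ge d+2$, the numbers $1/\tau,L,V$ are large enough in terms of $d,k$, and $a$ is small enough in terms of $d,r$.

**Theorem 3.** *In a nondegenerate model, let $m\ge m_*$, $h\le h_*$ and $0<h_0\le\min\{h,m^{-1/d}\}$. There are inputs for which every estimator $\tilde f$ satisfies*
$$\sup_{\mathcal M,f^*}\mathbb E\max_{m<j\le N}|\tilde f(x_j)-f^*(x_j)|\ge\sigma e^{c\ell(\sigma)}+ch^k .$$
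*The supremum is over all pairs that satisfy Assumptions 1 and 3 with these inputs.*

These two theorems prove (1.2). If $k\ge d/2$, uniform accuracy $\epsilon$ requires, and is achieved by, $\epsilon^{-2}e^{\Theta(\ell(\epsilon))}$ labels on the patch and a fill distance of order $\epsilon^{1/k}$. The latter corresponds to $\Theta(\epsilon^{-d/k})$ evenly spread unlabeled points.

One might expect that, to predict at a single point, it is enough to sample a path from the labels to that point. Such a path helps, but does not give the nearly parametric rate.

**Theorem 4.** *(a) In the setting of Theorem 2, suppose that $x$ is joined to $z$ by a curve such that $\operatorname{fill}(B(x',6r))\le h_0$ for every $x'$ on it. Then, for some $\theta\in(0,1)$,*
$$\mathbb E|\hat f(\pi(x))-f^*(x)|\le e^{C\ell(\sigma)}\sigma^\theta(\sigma+h^k)^{1-\theta}.$$

*(b) In a nondegenerate model, let $m\ge m_*$, $0<h_0\le h\le h_*$ and $h^k\ge Cm^{-1/2}$. There are inputs, including a point $x$, for which every estimator satisfies*
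$$\sup_{\mathcal M,f^*}\mathbb E|\tilde f(x)-f^*(x)|\ge c\,m^{-1/2}(h^k\sqrt m)^{1/60}.$$
*The supremum is over the pairs allowed in (a). The bound persists if the learner is given all of $\mathcal M$ outside a band at distance more than $1$ from the labeled inputs and the curve.*

In particular, if the remote band is sampled at a fixed resolution, the risk is at least $cm^{-1/2+1/120}$. Sampling it finely as well restores the rate $m^{-1/2+o(1)}$.

**Remark 1** (Random inputs). Suppose that the unlabeled inputs are i.i.d. with a density bounded below. Let the labeled inputs be i.i.d. from any law that is not singular to volume. This law dominates a multiple of volume on a set $E_0$ of positive volume and diameter less than $r$. Scan the labeled inputs, keeping one if it lies in $E_0$ and is at least $am^{-1/d}$ from those already kept. The excluded volume is at most $Ca^d$, so for small $a$ each input is kept with conditional probability bounded below.

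Together with the usual covering bound, this gives Assumption 3 with $h_0=h=C(\log n/n)^{1/d}$, with probability tending to one. The constants now depend on the two laws. Hence $n\ge m^{d/(2k)}\log m$ unlabeled points give error $m^{-1/2+o(1)}$. For comparison, the geometric term in [29] falls to $m^{-1/2}$ only when $N>m^{3d+12}$, even though the labels there cover the manifold.

**Remark 2** (Scope). The lower bounds concern deterministic inputs. We do not claim that the geometric terms are optimal for i.i.d. inputs, and the two exponents in Theorem 4 do not match. We also do not analyze the computational cost of Step 1 or the discretization of Step 3.

## 4 Convergence Analysis

We first prove the continuation inequality. We then bound the geometric and sampling errors, and finally combine the three estimates.

### 4.1 Continuation Error Analysis

Assume the hypotheses of Theorem 1. Write $\ell=\ell(\eta)\ge1$ and $B'=B(z,2r)$. By homogeneity, it suffices to treat a chain of size one with $f_0=f$. Then $\|R_j\|_{-1}\le C\eta b_j$. Define
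$$W(s)=\sum_{j\ge0}\frac{(-1)^js^{2j}}{(2j)!}f_j,\qquad R(s)=\sum_{j\ge0}\frac{(-1)^js^{2j}}{(2j)!}R_j .$$
Since $b_j/(2j)!\le(4/t)^j/j!$, these are entire functions with values in $L^2$ and $H^{-1}$. By (2.3),
$$W''+\Delta W=R,\qquad W(0)=f,\qquad W'(0)=0. \tag{4.1}$$
Let $J=\lceil\log(1/\eta)\rceil$, and let $\Lambda_*\in\{1,2,4,\dots\}$ be minimal with $\Lambda_*^2\ge8eJ/t$. Thus $\Lambda_*\le C\ell$.

**Lemma 4.** *For every $j\ge0$ and every fixed $T>0$, with constants depending also on $T$,*
$$\|P_{\Lambda_*}^\perp f_j\|_2\le C\eta\,2^jb_j, \tag{4.2}$$
$$\sup_{s\in\mathbb C,\ |s|\le T}\|W(s)\|_2\le e^{C\ell}(\|f\|_2+\eta). \tag{4.3}$$

*Proof.* Write $P=P_{\Lambda_*}$. Iterating (2.3) gives
$$P^\perp f_j=\Delta^{-J}P^\perp f_{j+J}+\sum_{i<J}\Delta^{-i-1}P^\perp R_{j+i}.$$
For $i\le J$ we have $2^ib_i\Lambda_*^{-2i}\le(8i/(t\Lambda_*^2))^i\le e^{-i}$. The norm of the right side is therefore at most $2^jb_j(e^{-J}+C\eta\sum_ie^{-i})$. This proves (4.2), and summing over $j$ gives $\|P^\perp W(s)\|_2\le C\eta$.

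By (4.1),
$$PW(s)=\cos(s\sqrt\Delta)Pf+\int_0^s\frac{\sin((s-s')\sqrt\Delta)}{\sqrt\Delta}PR(s')\,ds'.$$
On the range of $P$, both multipliers have norm at most $Ce^{T\Lambda_*}$. Also $\|PR(s')\|_2\le C\Lambda_*\eta$. This proves (4.3). ∎

The next lemma spreads smallness in the variable $s$, while staying on the patch.

**Lemma 5.** *Put $\delta=\|f\|_{L^2(E)}+\eta_0$. For every fixed $T\ge1$ there are $C$ and $\theta\in(0,1)$, depending also on $T$ and $v_0$, such that*
$$\sup_{s\in\mathbb C,\ |s|\le T}\|W(s)\|_{L^2(B')}\le e^{C\ell}\delta^\theta(\|f\|_2+\eta)^{1-\theta}.$$

*Proof.* For $s\in[-1,1]$, let $U(s)=\sum_js^{2j+1}f_j/(2j+1)!$. Then
$$\partial_sU(s)=W(\mathrm is),\qquad(\partial_s^2-\Delta)U=-\sum_j\frac{s^{2j+1}}{(2j+1)!}R_j .$$
We first remove the source on $B=B(z,4r)$. The distribution $R_j^B=1_BG_j+\operatorname{div}(1_BF_j)$ agrees with $R_j$ in $B$, and $\|R_j^B\|_{-1}\le C\eta_0b_j$.

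For $\xi\ge0$, let $v_j(\cdot,\xi)$ solve $v''-\xi^2v=-s^{2j+1}$ with $v(\pm1)=0$. It is odd. The maximum principle gives $|v_j|\le\min\{1/2,\xi^{-2}\}$, and hence $|v_j''|\le2$. Taylor's formula on an interval of length $(1+\xi)^{-1}$ then gives $|v_j|+|v_j'|\le C(1+\xi)^{-1}$. Consequently
$$U_1(s)=\sum_j\frac{v_j(s,\sqrt\Delta)R_j^B}{(2j+1)!}\quad\text{satisfies}\quad\|U_1(s)\|_2+\|\partial_sU_1(s)\|_2\le C\eta_0 .$$

The difference $U-U_1$ is odd and solves the homogeneous equation in $B\times(-1,1)$, where it is therefore smooth. Its $s$-derivative at $s=0$ has $L^2(E)$ norm at most $C\delta$. Its $L^2$ norm is at most $e^{C\ell}(\|f\|_2+\eta)$, by (4.3).

Put $\mathcal B=e^{C_1\ell}(\|f\|_2+\eta)$ with $C_1$ large. Since $\eta_0\le\delta\le\|f\|_2+\eta$, Lemma 2(a) gives
$$\|W(s)\|_{L^2(B')}\le\mathcal B(\delta/\mathcal B)^\theta\quad\text{on the segment }I=[-\mathrm i/2,\mathrm i/2].$$
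By (4.3), the same norm is at most $\mathcal B$ for $|s|\le T+1$. Its logarithm is subharmonic. The harmonic measure of $I$ in $\{|s|<T+1\}\setminus I$ is at least some $\theta_1>0$ on $\{|s|\le T\}$. The two-constants theorem therefore gives the bound $\mathcal B(\delta/\mathcal B)^{\theta\theta_1}$ there. ∎

We now pass from the patch to the manifold. At frequency $\Lambda$, Lemma 2(b) costs $e^{K\Lambda}$. We split $f$ into pieces so that the residuals enter the piece of frequency $\Lambda$ with the smaller factor $e^{-(K+2)\Lambda}$. This dyadic balance is in the spirit of [18]. The cutoffs are built from the polynomials of maximally flat filters [16].

**Lemma 6.** *Let $A=K+2$ and $T=8e^A$. Then*
$$\|f\|_2\le C\eta+e^{C\ell}S,\qquad\text{where }S=\sup_{s\in[-T,T]}\|W(s)\|_{L^2(B')}.$$

*Proof.* **Step 1: multipliers.** Let $\phi(\xi)=\sum_ic_i\xi^{2i}$ be entire of exponential type at most $T$, with $|\phi|\le1$ on $\mathbb R$. Bernstein's inequality gives $|\phi^{(i)}|\le T^i$ on $\mathbb R$, so $|c_i|\le T^{2i}/(2i)!$. Define
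$$f[\phi]=\sum_ic_if_i,\qquad\phi^{[j]}(\xi)=\xi^{-2j}\sum_{i>j}c_i\xi^{2i}\quad(\xi>0).$$
Taylor's formula with remainder of order $2j$ yields
$$|\phi^{[j]}(\xi)|\le2T^{2j}/(2j)!. \tag{4.4}$$
If $\Delta\psi=\xi^2\psi$, then (2.3) gives
$$\langle f_i,\psi\rangle=\xi^{2i}\langle f,\psi\rangle-\sum_{j<i}\xi^{2(i-j-1)}\langle R_j,\psi\rangle .$$
Multiply by $c_i$ and sum. The double series converges absolutely, and for $\xi>0$ we get
$$\langle f[\phi],\psi\rangle=\phi(\xi)\langle f,\psi\rangle-\sum_j\phi^{[j]}(\xi)\,\xi^{-2}\langle R_j,\psi\rangle .$$
Hence, for $\Lambda\ge1$,
$$\|P_\Lambda^\perp f[\phi]\|_2\le\|f\|_2\sup_{\xi>\Lambda}|\phi(\xi)|+C\eta\sum_jb_j\sup_{\xi>\Lambda}|\phi^{[j]}(\xi)|. \tag{4.5}$$
We will also use the tail bound
$$\sum_{j>\Lambda/2}\frac{2^jb_jT^{2j}}{(2j)!}\le e^{-A\Lambda}\sum_j\frac{(8T^2e^{2A}/t)^j}{j!}\le Ce^{-A\Lambda}. \tag{4.6}$$

**Step 2: cutoffs.** For an integer $\Lambda\ge1$, put
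$$\chi_\Lambda(\xi)=\sum_{i=\Lambda}^{2\Lambda}\binom{2\Lambda}ip^i(1-p)^{2\Lambda-i},\qquad p=\Big(\frac{\sin(T\xi/4\Lambda)}{T\xi/4\Lambda}\Big)^2 .$$
This function is even and has exponential type at most $T$. For real $\xi$ it is a binomial tail probability, so
$$0\le\chi_\Lambda\le1,\qquad\chi_\Lambda(\xi)\le(4p)^\Lambda\le(e^{-A}\Lambda/|\xi|)^{2\Lambda}. \tag{4.7}$$
The polynomial $1-\chi_\Lambda$ in $p$ is divisible by $(1-p)^{\Lambda+1}$. Thus
$$1-\chi_\Lambda(\xi)=O(\xi^{2\Lambda+2})\quad\text{as }\xi\to0. \tag{4.8}$$
By (4.7), $\int_{\mathbb R}\chi_\Lambda\le4\Lambda$. The Paley–Wiener theorem gives $\chi_\Lambda(\xi)=\int_{-T}^T\cos(s\xi)\kappa_\Lambda(s)\,ds$ with $|\kappa_\Lambda|\le\Lambda$. Therefore $f[\chi_\Lambda]=\int_{-T}^T\kappa_\Lambda(s)W(s)\,ds$.

For $\Lambda\in\{1,2,4,\dots,\Lambda_*\}$, let $\phi_\Lambda=\chi_\Lambda-\chi_{\Lambda/2}$, with $\chi_{1/2}=0$. Let $\phi_*=1-\chi_{\Lambda_*}$. These functions are bounded by one on $\mathbb R$. Since $f[1]=W(0)=f$,
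$$f=\sum_\Lambda f[\phi_\Lambda]+f[\phi_*],\qquad\|f[\phi_\Lambda]\|_{L^2(B')}\le C\Lambda S,\qquad\|f[\phi_*]\|_{L^2(B')}\le C\Lambda_*S. \tag{4.9}$$

**Step 3: high frequencies of each piece.** By (4.7), $|\phi_\Lambda(\xi)|\le e^{-A\Lambda}$ for $\xi>\Lambda$. If $\Lambda\ge2$, then (4.8) shows that the coefficients $c_i$ of $\phi_\Lambda$ vanish for $i\le\Lambda/2$. So for $j\le\Lambda/2$ and $\xi>\Lambda$,
$$|\phi_\Lambda^{[j]}(\xi)|=\xi^{-2j}|\phi_\Lambda(\xi)|\le(2j)^{-2j}e^{-A\Lambda},$$
with $0^0=1$. The series $\sum_jb_j(2j)^{-2j}$ converges. For $j>\Lambda/2$ we use (4.4) and (4.6). Then (4.5) gives
$$\|P_\Lambda^\perp f[\phi_\Lambda]\|_2\le e^{-A\Lambda}(\|f\|_2+C\eta). \tag{4.10}$$
For $\Lambda=1$, the same bound follows by using (4.4) for all $j$.

The coefficients of $\phi_*$ vanish for $i\le\Lambda_*$. Hence (4.2) and (4.6) give
$$\|P_{\Lambda_*}^\perp f[\phi_*]\|_2\le C\eta\sum_{i>\Lambda_*}\frac{2^ib_iT^{2i}}{(2i)!}\le C\eta e^{-A\Lambda_*}. \tag{4.11}$$

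**Step 4: summation.** Apply Lemma 2(b) to each piece in (4.9), at its own frequency. By (4.10), (4.11) and $A=K+2$,
$$\|f\|_2\le e^{C\ell}S+C\eta+2(\|f\|_2+C\eta)\sum_{\Lambda\ge1}e^{-2\Lambda}.$$
Since $2\sum_{\Lambda\ge1}e^{-2\Lambda}<1/2$, the multiple of $\|f\|_2$ on the right can be absorbed. ∎

*Proof of Theorem 1.* For $i\le q$, the shifted sequence $(f_{i+j})_{j\ge0}$ is a chain of size $2^ib_i$ for the parameter $t/2$. Its associated entire function is $(-1)^iW^{(2i)}$. The number $T$ in Lemma 6 does not depend on $t$. That lemma and Cauchy's estimates therefore give
$$\max_{i\le q}\|f_i\|_2\le C\eta+e^{C\ell}\sup_{s\in\mathbb C,\ |s|\le T+1}\|W(s)\|_{L^2(B')}.$$
By Lemmas 1 and 5, $\|f\|_{C^\alpha}$ is finite and
$$\|f\|_{C^\alpha}\le C\eta+e^{C\ell}\delta^\theta(\|f\|_{C^\alpha}+\eta)^{1-\theta}.$$
Young's inequality bounds the last term by $\frac12(\|f\|_{C^\alpha}+\eta)+e^{C'\ell}\delta$. This proves (3.1). ∎

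### 4.2 Geometric and Sampling Error Analysis

We now work on $\widehat{\mathcal M}$, under the hypotheses of Theorem 2. Put $f^\circ=f^*\circ\pi^{-1}$, which agrees with $f^*$ at every input.

**Lemma 7.** *We have $\omega\le(2h)^k$ on $\widehat{\mathcal M}$, $\omega\le(2h_0)^k$ on $\widehat B(z,4r)$, and $\|f^\circ\|_\omega\le C$.*

*Proof.* The first two bounds hold because $\pi$ is $1.1$-bi-Lipschitz and fixes $X$. For the same reason, $\operatorname{fill}(B(x,r/2))^k\le C\omega(\pi(x))$. By (2.5), the metric of $\mathcal M$ transported by $\pi$ differs from that of $\widehat{\mathcal M}$ by at most $C\omega$ pointwise.

Let $f_j=(\Delta_{\mathcal M}^jf^*)\circ\pi^{-1}$. On $\widehat{\mathcal M}$, these functions satisfy $-\operatorname{div}(\mathcal A\nabla f_j)=\nu f_{j+1}$, where $\nu$ is the ratio of the volume forms and $|\mathcal A-I|+|\nu-1|\le C\omega$. Equivalently,
$$\widehat\Delta f_j=f_{j+1}+(\nu-1)f_{j+1}+\operatorname{div}\big((\mathcal A-I)\nabla f_j\big).$$
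By (2.1) on $\mathcal M$ and the bound $\mu^je^{-t\mu/4}\le b_j$,
$$\|f_j\|_\infty+\|\nabla f_j\|_\infty+\|f_{j+1}\|_\infty\le C\sup_{\mu\ge0}(1+\mu)^{q+1}\mu^je^{-t\mu/2}\le Cb_j .$$
Thus $(f_j)$ is a chain of bounded size. ∎

**Lemma 8.** *For $m^{-1/d}\le\rho\le r/2$ there is a set $E\subset\widehat B(z,2r)$ of volume at least $c$ such that, for all $w\in C^\alpha(\widehat{\mathcal M})$,*
$$\|w\|_{L^2(E)}\le C(m\rho^d)^{-1/2}\|w\|_*+C\rho^\alpha\|w\|_{C^\alpha}.$$

*Proof.* Let $X_0$ be the separated set of labeled inputs in Assumption 3. Take a maximal $\rho$-separated subset of $X_0$, and consider the balls of radius $\rho$ around its points. They cover $X_0$. By volume comparison, there are at most $C\rho^{-d}$ of them, and each contains at most $Cm\rho^d$ points of $X_0$.

Call a ball heavy if it contains at least $c'm\rho^d$ points of $X_0$. For small $c'$, the other balls together contain at most $am/2$ points. Hence there are at least $c\rho^{-d}$ heavy balls. Their concentric half-balls are disjoint, so their union $E$ has volume at least $c$.

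The average of $w$ over all labeled inputs in a heavy ball is at most $(c'm\rho^d)^{-1/2}\|w\|_*$ in absolute value. On that ball, $w$ differs from this average by at most $(2\rho)^\alpha\|w\|_{C^\alpha}$. ∎

### 4.3 Proofs of Theorem 2 and Theorem 4(a)

*Proof of Theorem 2.* Put $w=\hat f-f^\circ$ and
$$Z=\|\varepsilon\|_*/\sqrt{\log m}+\|f^\circ\|_\omega .$$
The sub-Gaussian maximal inequality gives $\mathbb E\|\varepsilon\|_*\le\sqrt{2\log(2m^2)}$. With Lemma 7, this gives $\mathbb EZ\le C$. The objective in Step 3 equals $Z\sqrt{\log m}$ at $f^\circ$, so
$$\|w\|_\omega\le3Z,\qquad\|w\|_*\le3Z\sqrt{\log m}.$$

Set $\ell=\ell(\sigma)$, $\eta=\max\{\sigma,(2h)^k\}$ and $\eta_0=(2h_0)^k$. Then $\eta\le1/e$, $\ell(\eta)\le\ell\le\sqrt{\log m}$ and $\eta_0\le C\sigma$. Since $u\,\ell(u)$ is increasing for small $u$, we also have $\sqrt{(\log m)/m}\le\sqrt2\,\sigma\ell$. Lemma 8 now gives
$$\|w\|_{L^2(E)}\le CZ\sigma\ell\rho^{-d/2}+C\rho^\alpha\|w\|_{C^\alpha}. \tag{4.12}$$
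By Theorem 1 on $\widehat{\mathcal M}$, for a large constant $C_2$,
$$\|w\|_{C^\alpha}\le CZ\eta+e^{C_2\ell}\big(Z\sigma\rho^{-d/2}+\rho^\alpha\|w\|_{C^\alpha}\big).$$
Choose $\rho^\alpha=\frac12e^{-C_2\ell}$. Then $m^{-1/d}\le\rho\le r/2$ for $m\ge m_*$. Absorbing the last term, we obtain
$$\|w\|_{C^\alpha}\le Z\big(\sigma e^{C\ell}+Ch^k\big). \tag{4.13}$$
Taking expectations completes the proof. ∎

*Proof of Theorem 4(a).* Keep the same notation and put $\gamma=\sigma/\eta\in[m^{-1/2},1]$. By (4.13), $\|w\|_{C^\alpha}\le Ze^{C\ell}\eta$. Taking $\rho=\frac r2\gamma^{1/d}$ in (4.12) gives
$$\|w\|_{L^2(E)}\le Ze^{C\ell}\eta\,\gamma^\vartheta \tag{4.14}$$
with $\vartheta=\alpha/d$.

On the image of the curve under $\pi$, take a shortest sequence $z=z_0,\dots,z_I=\pi(x)$ with consecutive distances at most $r$. Its points of even index are pairwise more than $r$ apart, so $I\le C$. As in Lemma 7, $\omega\le\eta_0\le C\sigma$ on each $\widehat B(z_i,4r)$.

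Lemma 5 at $s=0$ turns (4.14) on a subset of $\widehat B(z_i,2r)$ of volume at least $c$ into the same bound on the whole ball, with $\vartheta$ replaced by $\theta\vartheta$. That ball contains $\widehat B(z_{i+1},r)$. After at most $C$ steps, (4.14) holds on $\widehat B(\pi(x),r)$ with a constant $\vartheta>0$. Finally, averaging over $\widehat B(\pi(x),\rho)$ gives
$$|w(\pi(x))|\le C\rho^{-d/2}\|w\|_{L^2(\widehat B(\pi(x),r))}+\rho^\alpha\|w\|_{C^\alpha}.$$
Choose $\rho=r\gamma^{\vartheta/d}$, take expectations, and use $\eta\asymp\sigma+h^k$. ∎

## 5 Lower Bound Analysis

We use the two-point method [27, Theorem 2.2] in the following form. Suppose two admissible pairs have the same inputs, and their targets satisfy $\sum_{i\le m}(f_0(x_i)-f_1(x_i))^2\le C$. Then, for one of the pairs, any estimator has expected error at least $c|f_0(x)-f_1(x)|$ at a given input $x$.

### 5.1 A Family of Manifolds

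Write points of $\mathcal M_0=S^1\times S^{d-1}$ as $(s,\zeta)$, with $s\in\mathbb R/2\pi\mathbb Z$. For a smooth function $u(s,\zeta)$, put
$$\mathcal M_u=\{((1+u)\cos s,(1+u)\sin s,\zeta)\}\subset\mathbb R^{d+2}.$$
By the implicit function theorem, there is $c_1=c_1(d,k)$ such that $\|u\|_{C^k}\le c_1$ implies $\mathcal M_u\in\mathfrak M$, with a $1.1$-bi-Lipschitz parametrization by $\mathcal M_0$.

Choose nodes $s_i$ on the circle, including $0$, $\pm1/4$ and $\pi$. Take the gaps $\delta_i=s_i-s_{i-1}$ in $[h_0/8,h_0/4]$ on $\{|s|\le1/4\}$ and in $[h/8,h/4]$ elsewhere. On each slice $\{s_i\}\times S^{d-1}$, place an $h_0/4$-net or an $h/4$-net, respectively, that contains the coordinate vector $e_1$. Let $z=(0,e_1)$.

If $h_0\le m^{-1/d}$, a maximal $m^{-1/d}$-separated subset of this grid in $B(z,r/2)$ has at least $cr^dm$ points. Use $\lceil am\rceil$ of them as the labeled inputs, with repetitions to make $m$. The remaining grid points are unlabeled. Assumption 3 then holds on every $\mathcal M_u$ for which $\|u\|_{C^k}\le c_1$ and $u$ vanishes on the slices.

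Fix a nonnegative $\beta_0\in C_c^\infty(0,1)$ with integral one.

**Lemma 9.** *There is $c_0>0$ with the following property. Let $v$ be smooth and $2\pi$-periodic, with $|v'|\le c_0\delta_i^k$ on each $[s_{i-1},s_i]$. Then some admissible $\mathcal M_u$ has an isometry onto $\mathcal M_0$ that sends each input $(s_i,\zeta)$ to $(s_i+v(s_i),\zeta)$.*

*Proof.* On $[s_{i-1},s_i]$, take $u(s)=\gamma_i\delta_i^k\beta_0((s-s_{i-1})/\delta_i)$ with $|\gamma_i|\le\gamma_*$. For small $\gamma_*$ we have $\|u\|_{C^k}\le c_1$. The manifold $\mathcal M_u$ is the product of a closed curve and $S^{d-1}$. The $i$-th arc of the curve has length
$$\int_{s_{i-1}}^{s_i}\sqrt{(1+u)^2+u'^2}\,ds=\delta_i+\gamma_i\delta_i^{k+1}+O(\gamma_i^2\delta_i^{2k-1}).$$
Note that $2k-1\ge k+1$. For small $\gamma_*$ and $c_0=\gamma_*/2$, the intermediate value theorem gives $\gamma_i$ for which this length is $\delta_i+v(s_i)-v(s_{i-1})$. The total length is then $2\pi$. Arc length, with a suitable origin, defines the isometry. ∎

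### 5.2 Proof of Theorem 3

Choose $c_2>0$ such that $c_2\sin s$ has norm $1/2$ in $\mathcal H_t(\mathcal M_0)$. Let $\chi$ be a smooth cutoff that equals one on $\{|s|\le1/8\}$ and is supported in $\{|s|\le1/4\}$. All labeled inputs lie in $\{|s|\le1/8\}$.

**Geometry off the patch.** Apply Lemma 9 to $v(s)=ch^k\chi(s-\pi)$, with $c$ small. Compare $c_2\sin s$ on $\mathcal M_0$ with its pullback to $\mathcal M_u$ by the isometry. The two targets have the same norm and agree at all labeled inputs. At the unlabeled input $(\pi,e_1)$, they differ by $c_2\sin(ch^k)$. The risk is therefore at least $c'h^k$.

For the other two cases, put $p=\lfloor\ell(\sigma)/\sqrt t\rfloor$ and $g(s)=(1-\cos s)^p$. Then $g(\pi)=2^p$, while $|g|+|g'|\le1$ on $\{|s|\le1/4\}$. Since $g$ is a trigonometric polynomial of degree $p$,
$$\|\sigma g\|_{\mathcal H_t}\le C\sigma2^pe^{tp^2/2}\le C2^p\sqrt\sigma .$$
This is as small as we wish when $m_*$ is large.

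**Noise.** Suppose that $m^{-1/2}\ge\sigma/2$. Compare $0$ and $m^{-1/2}g$ on $\mathcal M_0$. Their squared differences at the labeled inputs sum to at most one. The risk is at least $c\sigma2^p$.

**Geometry on the patch.** Otherwise $h_0^k\ge\sigma/2$. Put $\epsilon=ch_0^k$ and
$$v(s)=\chi(s)\big[\arcsin(\sin s+\epsilon g(s))-s\big].$$
Then $|v'|\le C\epsilon$, so Lemma 9 applies for small $c$. Compare $c_2(\sin s+\epsilon g)$ on $\mathcal M_0$ with the pullback of $c_2\sin s$ to $\mathcal M_u$. Both have norm at most one. They agree exactly at the labeled inputs, and differ by $c_2\epsilon2^p$ at $(\pi,e_1)$. Again the risk is at least $c\sigma2^p$.

In every case the risk is at least $c(\sigma2^p+h^k)$. For large $m_*$ we have $c2^p\ge e^{c'\ell(\sigma)}$, which completes the proof. ∎

### 5.3 Proof of Theorem 4(b)

We hide in the band $\{|s-\pi|\le1/4\}$ a perturbation whose effect decays exponentially towards the labels. The pattern is that of Hadamard's example for the Cauchy problem.

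Keep the grid of Section 5.1 and take $x=(1,e_1)$. Outside the band, add $x$, the labeled inputs in $B(z,r)$, and enough further inputs for the hypotheses of (a) to hold along $[0,1]\times\{e_1\}$. The two manifolds below coincide outside the band.

Let $\beta(s)=\sum_i\beta_0((s-s_{i-1})/\delta_i)$, summed over the gaps contained in the band. Then $\beta\ge0$, $\int\beta\ge1/4$, and $|\beta^{(j)}|\le Ch^{-j}$ for $0\le j\le k$. Let $Y(\zeta)=\operatorname{Re}(\zeta_1+\mathrm i\zeta_2)^l$. This spherical harmonic satisfies $|Y|\le1=Y(e_1)$ and has eigenvalue $l(l+d-2)=\kappa^2+1$, which defines $\kappa>0$.

Put $\Xi=h^k\sqrt m$, which is large by hypothesis. Choose $l$ such that $\kappa=\frac1{20}\log\Xi+O(1)$, and set
$$u=\epsilon\,\beta(s)Y(\zeta),\qquad\epsilon=m^{-1/2}e^{\kappa(\pi-3/8)}\le Cm^{-1/2}\Xi^{1/7}.$$
Then $\|u\|_{C^k}\le C\epsilon(l/h)^k\le Cl^k\Xi^{-6/7}\le c_1$, so $\mathcal M_u$ is admissible. Since $k\ge2$, we also have
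$$\epsilon^2l^2h^{-2}\le Cm^{-1/2}l^2\Xi^{-5/7}\le m^{-1/2}. \tag{5.1}$$

Let $\varphi$ be the periodic solution of
$$-\varphi''+\kappa^2\varphi=\beta\sin s-(\beta\cos s)'. \tag{5.2}$$
The Green function is $\mathcal G(s)=\cosh(\kappa(\pi-s))/(2\kappa\sinh\kappa\pi)$ on $[0,2\pi]$. It satisfies $\|\mathcal G\|_1=\kappa^{-2}$, $\|\mathcal G'\|_1\le\kappa^{-1}$ and $\mathcal G''=\kappa^2\mathcal G-\delta_0$, where $\delta_0$ is the Dirac mass. Hence $\kappa|\varphi|+|\varphi'|\le C$, and so $|\nabla(\varphi Y)|\le C$. For $|s|\le1$, integration by parts gives
$$\varphi(s)=\frac1{2\sinh\kappa\pi}\int_{-1/4}^{1/4}\Big[\sinh(\kappa(s+s'))\cos s'+\frac{\cosh(\kappa(s+s'))}{\kappa}\sin s'\Big]\beta(\pi-s')\,ds'.$$
Consequently
$$\sup_{|s|\le1/8}|\epsilon\varphi(s)|\le Cm^{-1/2},\qquad\epsilon\varphi(1)\ge cm^{-1/2}e^{3\kappa/8}\ge cm^{-1/2}\Xi^{1/60}. \tag{5.3}$$

We claim that $\psi=\sin s+\epsilon\varphi Y$ is an approximate eigenfunction of $\mathcal M_u$. The metric of $\mathcal M_u$ is $(1+u)^2ds^2+g_{S^{d-1}}+du\otimes du$. In terms of the operators of $\mathcal M_0$, its Laplacian is $\Delta_u=-\nu^{-1}\operatorname{div}(\mathcal A\nabla\,\cdot)$, where by (5.1)
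$$\nu=1+u+O(m^{-1/2}),\qquad\mathcal A=\operatorname{diag}\big(1-u,(1+u)I\big)+O(m^{-1/2}).$$
Expanding, and using (5.1) again,
$$\nu(\Delta_u-1)\psi=\epsilon\big[(\beta\cos s)'-\beta\sin s-\varphi''+\kappa^2\varphi\big]Y+G+\operatorname{div}F,$$
with $|G|+|F|\le Cm^{-1/2}$. The bracket vanishes by (5.2). Thus $R=(\Delta_u-1)\psi$ equals $G/\nu+\operatorname{div}_u(F/\nu)$, where $\operatorname{div}_u$ is the divergence on $\mathcal M_u$.

On $\mathcal M_u$, let $f_1=P_2\psi$ and $w=\psi-f_1$. Then $\|f_1\|_{\mathcal H_t}\le e^{2t}\|\psi\|_2\le C$ and
$$\Delta_uw=w+R-P_2R .$$
The spectral theorem gives $\|w\|_2\le C\|R\|_{-1}\le Cm^{-1/2}$, and (2.1) gives $\|P_2R\|_\infty\le Cm^{-1/2}$. So $w,w,\dots$ is a chain of size $Cm^{-1/2}$ for the tolerance $\omega\equiv1$. By Lemma 1, $\|w\|_\infty\le Cm^{-1/2}$.

Compare $f_0=\sin s$ on $\mathcal M_0$ with $f_1$ on $\mathcal M_u$. By (5.3), they differ by $O(m^{-1/2})$ at each labeled input, and by at least $cm^{-1/2}\Xi^{1/60}$ at $x$. Multiply both by a small constant to meet Assumption 1, and apply the two-point method. ∎

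## Appendix A: Proof of Lemma 2

(a) In the graph chart at $z$, the equation has divergence form with matrix $\sqrt{\det g}\operatorname{diag}(g^{-1},1)$. Its ellipticity and Lipschitz constants are uniform over $\mathfrak M$.

By Chebyshev's inequality, there is a set $E'\subset E$ of volume at least $v_0/2$ on which
$$|\partial_sU(\cdot,0)|\le\sqrt{2/v_0}\,\|\partial_sU(\cdot,0)\|_{L^2(E)}.$$
In the chart, $E'\times\{0\}$ has $d$-dimensional Hausdorff content at least $cv_0$. Since $U$ is odd, its full gradient has norm $|\partial_sU|$ on this set.

Apply (2.4) in $\{|v|<3r\}\times(-3/4,3/4)$, with $\mathcal K=\{|v|\le2r\}\times[-1/2,1/2]$. On this domain, the interior gradient estimate gives $|\nabla U|\le C\|U\|_{L^2(\Omega)}$. This proves (a).

(b) First let $u=P_\Lambda u$. Take $U=\sinh(s\sqrt\Delta)\Delta^{-1/2}u$, where the multiplier equals $s$ on constants. Part (a), centered at any $x$ and with $E=B(x,r)$, gives
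$$\|u\|_{L^2(B(x,2r))}\le C\|u\|_{L^2(B(x,r))}^\theta(e^\Lambda\|u\|_2)^{1-\theta}.$$
Every point is reached from $z$ in at most $C$ steps of length $r$, and at most $C$ balls of radius $r$ cover $\mathcal M$. Iterating gives, for a constant $\theta'>0$,
$$\|u\|_2\le C\|u\|_{L^2(B(z,r))}^{\theta'}(e^\Lambda\|u\|_2)^{1-\theta'}.$$
Hence $\|u\|_2\le e^{K\Lambda}\|u\|_{L^2(B(z,r))}$. For general $u$, apply this to $P_\Lambda u$ and use the triangle inequality. ∎

## Appendix B: Proof of Lemma 3

Every point of $\mathcal M$ is within $h_*<\tau$ of $\widehat{\mathcal M}$, so $\pi$ is well defined and smooth. It fixes $X$. Fix $x\in\mathcal M$, and put $\delta=\operatorname{fill}(B(x,r/2))$ and $\hat x=\pi(x)$. Let $\Pi$ be the orthogonal projection onto $T_{\hat x}\widehat{\mathcal M}$. For $v\in T_x\mathcal M$ with $|v|\le r$, define
$$p(v)=x+v+\Phi_x(v)-\hat x,\qquad\Psi(v)=(I-\Pi)p(v)-\widehat\Phi_{\hat x}(\Pi p(v)).$$
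The derivatives of $\Psi$ up to order $k$ are bounded by $C$. It vanishes at the chart coordinates of the inputs, since these lie on both manifolds. Thus every $v$ with $|v|\le r/4$ is within $\delta$ of a zero. Since $\Pi(x-\hat x)=0$,
$$\Psi(0)=x-\hat x,\qquad D\Psi(0)v=(I-\Pi)v .$$

We use the standard norming-set argument [28]. For a unit vector $e$, let $Q$ be the Taylor polynomial of $\langle\Psi,e\rangle$ at zero of degree $k-1$. Let $\|Q\|$ be its supremum norm on the ball of radius $\rho=4k^2\delta\le r/4$. Each point of this ball is within $2\delta$ of a zero of $\Psi$ in the ball, and $|Q|\le C\delta^k$ at these zeros. Markov's inequality gives $|\nabla Q|\le k^2\|Q\|/\rho$. Hence $\|Q\|\le C\delta^k+\|Q\|/2$. It follows that
$$|x-\hat x|\le C\delta^k,\qquad|(I-\Pi)v|\le C\delta^{k-1}|v|\quad(v\in T_x\mathcal M).$$

The differential of the nearest-point projection is $d\pi_x=(I-\mathcal S)^{-1}\Pi$, where $\mathcal S$ is the shape operator of $\widehat{\mathcal M}$ in the normal direction $x-\hat x$. We have $\|\mathcal S\|\le C\delta^k$ and $|\Pi v|^2=(1-O(\delta^{2k-2}))|v|^2$. Since $2k-2\ge k$, this proves (2.5).

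For small $h_*$, the map $\pi$ is therefore a local diffeomorphism between closed connected manifolds, and so a covering. It remains to count its sheets. Take $x$ to be an input, and suppose that $\pi(x')=x$. Then $|x'-x|\le h_*$, so $x'=x+v+\Phi_x(v)$ with $|v|\le h_*$. Moreover,
$$0=|\Pi(x'-x)|\ge|v|/2-L|v|^2,$$
which forces $v=0$. Thus $\pi$ is a diffeomorphism. By (2.5), it is $1.1$-bi-Lipschitz when $h_*$ is small. ∎
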